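# On the Power of Output Variables: Enumerating Homomorphisms from Minor-Free Bipartite and Reflexive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On minor-closed classes of structures, enumerating CSP solutions with polynomial delay (WPD) for every choice of output variables is known to require bounded treewidth, under standard assumptions. The hard instances behind this result have four output variables. This paper asks what happens when there are many. It answers the question for left-hand structures that are connected undirected graphs, either bipartite or reflexive, with arbitrary right-hand structures.

Suppose that such a graph excludes a fixed minor, and that at least a fixed fraction $\delta$ of its $n$ variables are outputs. Then its projected solutions over $N$ values can be enumerated with delay $\mathrm{poly}(n\log N)$ after preprocessing time $\mathrm{poly}(n)\,N^{O(1/\delta)}$, possibly in exponential space, whatever the treewidth. When all variables are outputs, polynomial delay is achieved in polynomial space.

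Under the Exponential Time Hypothesis, the exponent $O(1/\delta)$ is optimal already for planar graphs. Under the same hypothesis, a minor-closed class is tractable for every $\delta>0$ if, and only if, it is not the class of all graphs.

## 1 Introduction

### 1.1 Structural Tractability and Output Variables

An instance of the enumeration problem ECSP consists of two finite relational structures $\mathbb A$ and $\mathbb B$, and a set $O\subseteq A$ of output variables. The task is to list $\mathbb A^{\mathbb B}[O]$, the restrictions to $O$ of the homomorphisms from $\mathbb A$ to $\mathbb B$. Structural results restrict $\mathbb A$ and $O$, and leave $\mathbb B$ arbitrary.

Greco and Scarcello [10] showed that tree projections yield enumeration WPD. They also proved a converse: unless $\mathrm{FPT}=\mathrm W[1]$, a recursively enumerable, minor-closed class of bounded arity is tractable for all sets $O$ only if its treewidth is bounded. For graphs, this means that some *planar* graph is excluded as a minor [15].

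Their gadget is a grid whose four corners are the outputs. An undirected grid folds onto an edge, but it cannot fold once its corners are held in place. With four outputs there are only polynomially many answers, so an enumerator must soon reach the difficult ones.

Later algorithms have improved the delay, but their cost still depends on a width. The strongest one we know, by Bringmann, Fischer, and Wang [3], has polylogarithmic delay for any fixed query and any output variables. Its preprocessing exponent is proportional to the submodular width, which can be of order $\sqrt n$ for a planar graph with $n$ vertices.

For $O=A$, Bulatov, Dalmau, Grohe, and Marx [4] went beyond bounded treewidth in two ways. First, they gave an algorithm for structures supplied with a sequence of endomorphisms, each removing a piece of bounded treewidth. This covers grids and reflexive cliques. Second, they observed that adding $|A|$ isolated variables multiplies a single solution into so many that listing them pays for exhaustive search. Easy answers also pay for hard ones in the work of Carmeli and Kröll [6] and of Carmeli and Segoufin [7] on fixed queries.

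### 1.2 Enumeration with Many Output Variables

Grids are therefore easy with no outputs, hard with four, and easy again when every variable is an output. This suggests a question that, to our knowledge, has not been studied: *how many output variables make a minor-closed class tractable again?* Three choices are needed to make it precise.

(*Which structures?*) Finding one solution must be easy. Already for planar graphs it is not, as 3-colorability shows [9]. We consider bipartite graphs, which include the undirected grids, and reflexive graphs, whose loops allow edges to be contracted. Both fold onto any one of their edges.

(*Which output variables?*) Only their number is restricted: we require $|O|\ge\delta|A|$. They may include the four corners of a grid, and all the others may lie far away from that grid.

(*Which order?*) The enumerator may choose the order of the solutions, as in the usual definition of polynomial delay. Our algorithms rely on this freedom.

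### 1.3 Contribution

All results concern connected left-hand graphs that are bipartite or reflexive. We write $n=|A|$ and $N=|B|$.

*Algorithms for graphs excluding a fixed minor:*

1. For every fixed $\delta>0$, instances with $|O|\ge\delta n$ are solvable WPD. The exponent of $N$ is $O(1/\delta)$, and this cost is paid only in the preprocessing (Theorem 1). The algorithm may use exponential space.
2. For $O=A$, polynomial space suffices (Theorem 2). In particular, the homomorphisms from any connected planar bipartite graph to any graph can be listed WPD in polynomial space. The endomorphism sequences of [4] cannot give this result (Proposition 4).

*Lower bounds, under the Exponential Time Hypothesis (ETH):*

1. The exponent of $N$ must be $\Omega(1/\delta)$, even on planar graphs (Theorem 3). Hence $o(n)$ outputs do not suffice.
2. Without an excluded minor, tractability fails. For reflexive graphs it fails even with $O=A$, and for bipartite graphs it fails for some $\delta>0$ (Theorem 4).

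Together, these give a dichotomy (Theorem 5). With a positive fraction of outputs, the boundary moves from excluding a planar minor to excluding any minor.

The idea of buying time with easy solutions comes from [4]. What we add is that minor-free graphs always have enough of them, with no padding. Both the number of easy solutions and the cost of a suitable decomposition are controlled by one quantity, the maximum degree of $\mathbb B$.

## 2 Preliminaries: Patterns, Minors, and Delay

A *pattern* is a structure $\mathbb A$ with one symmetric binary relation and at least two variables, whose Gaifman graph is connected, and which is either *reflexive* (every variable has a loop) or *bipartite* (in particular, loopless). Graph-theoretic terms applied to $\mathbb A$ refer to its Gaifman graph. An instance $(\mathbb A,\mathbb B,O)$ is *$\delta$-dense* if $|O|\ge\delta n$.

Only the symmetric part of the relation of $\mathbb B$ matters, so we take $\mathbb B$ to be an undirected graph, possibly with loops. If $\mathbb A$ is reflexive, we also delete the vertices of $\mathbb B$ that have no loop. Let $\Delta$ be the largest number of neighbors of a vertex of $\mathbb B$, where a looped vertex is its own neighbor. If $\Delta\le1$, the value of one variable determines a solution, and the problem is trivial. Our algorithms thus assume $2\le\Delta\le N$.

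We use random access machines, charging for the length of large operands. An algorithm works *WPD* if it outputs each solution once, and takes polynomial time before the first output, between outputs, and after the last one.

We need three known results.

**Proposition 1 ([13], [2]).** *For every $r$ there are positive integers $d$ and $a$ such that every $K_r$-minor-free graph with $s$ vertices*

1. *is $d$-degenerate, that is, each of its nonempty subgraphs has a vertex of degree at most $d$;*
2. *has a vertex partition $(S,X_1,X_2)$, computable in polynomial time, with $|S|\le a\sqrt s$, with $|X_1|,|X_2|\le 2s/3$, and with no edge between $X_1$ and $X_2$.*

Applying (2) recursively to the nonempty sides gives a *separator tree* with fewer than $2s$ nodes. The separators on a root-to-leaf path have at most $a\sqrt s/(1-\sqrt{2/3})\le6a\sqrt s$ vertices in total. Giving each node its own separator and those of its ancestors yields a tree decomposition whose bags have at most $6a\sqrt s$ vertices.

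**Proposition 2 ([3, Theorem 1], colored version).** *Fix a tree $T$ and a set $I$ of its nodes. Given a binary CSP with constraint graph $T$, whose domains have $M$ values in total, its solutions projected to $I$ can be enumerated with preprocessing time $O(M^{18})$ and delay $\mathrm{polylog}(M)$.*

**Proposition 3 ([5]).** *Consider an enumeration problem whose solutions have polynomial length and are recognizable in polynomial time. Suppose that a polynomial-space algorithm lists them without repetition and, for every $K\ge1$, has output $K$ solutions or halted within $K\cdot P$ steps, where $P$ is polynomial in the input size. Then the problem is solvable WPD in polynomial space.*

We use ETH in the following form, which follows from the sparsification lemma [12] and the linear-size reductions of [9]. There is a rational $\sigma\in(0,1]$ such that 3-colorability of graphs with $\nu$ vertices and maximum degree four cannot be decided in time $O(2^{\sigma\nu})$.

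## 3 Reserves and Coarse Instances

In this section and the next, $r$ is fixed, $d$ and $a$ are as in Proposition 1, and $\mathbb A$ is a $K_r$-minor-free pattern.

### 3.1 A Reserve of Easy Solutions

**Lemma 1.** *There is a set $R\subseteq\mathbb A^{\mathbb B}[O]$ with $|R|\ge\Delta^{|O|/(d+1)}$ such that, after polynomial preprocessing, producing the next element of $R$ and testing membership in $R$ both take time $\mathrm{poly}(n\log N)$, in polynomial space.*

*Proof.* Let $b\in B$ have $\Delta$ neighbors, and let $b'$ be one of them.

If $\mathbb A$ is bipartite, take a color class $U$ containing at least half of $O$, and put $I=O\cap U$. Map $A\setminus U$ to $b$, and $U\setminus I$ to $b'$.

If $\mathbb A$ is reflexive, a greedy $(d+1)$-coloring gives an independent set $I\subseteq O$ with $|I|\ge|O|/(d+1)$. Map $A\setminus I$ to $b$.

In both cases, any assignment of neighbors of $b$ to the variables in $I$ completes a homomorphism. Let $R$ consist of the restrictions to $O$ of these $\Delta^{|I|}$ homomorphisms. It is a Cartesian product of explicit sets, which gives the stated bounds. ∎

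We call $R$ the *reserve*. Its size is a power of $\Delta$, whereas dynamic programming over a tree decomposition costs a power of $N$. Since $N$ can be arbitrarily larger than $\Delta$, small separators alone do not suffice. We need bags that are covered by few small *connected* sets.

### 3.2 Grouping the Variables

A graph cannot always be partitioned into few small connected sets, as a star shows. A slightly weaker property is enough. The count of neighborhoods in the proof is a standard argument in kernelization (see, e.g., [8]).

**Lemma 2.** *Let $\kappa=1+d+2^d$. Given an integer $p$ with $1\le p\le n$, one can compute in polynomial time a partition $P_1,\dots,P_h$ of $A$ such that:*

1. *$h\le\kappa n/p$;*
2. *each $P_i$ lies in a connected set $P_i^+$ of at most $3p$ variables, which is also computed;*
3. *the quotient graph $Q$, in which two parts are adjacent if some edge joins them, is $K_r$-minor-free.*

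*Proof.* Greedily choose disjoint connected sets of exactly $p$ variables, called *seeds*, until no more can be chosen. Their number $s$ satisfies $1\le s\le n/p$. Call the components of the remaining graph *fragments*. Each fragment has fewer than $p$ variables. Its *type* is the set of seeds adjacent to it, which is nonempty because $\mathbb A$ is connected. Let $G'$ be the minor obtained by contracting every seed and every fragment.

To count the types, choose one fragment of each type and start with the edgeless graph $F$ on the seeds. Go through the chosen fragments. Whenever the type of a fragment contains two seeds that are not yet adjacent in $F$, add one such edge.

The final graph $F$ is a minor of $G'$, because each of its edges has its own fragment. So it is $d$-degenerate, and it has at most $ds$ edges and at most $2^ds$ nonempty cliques. Every type either contributed an edge or is a clique of $F$. Hence there are at most $(d+2^d)s$ types.

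Pack the fragments of each type greedily into *bundles* of fewer than $2p$ variables, so that at most one bundle of each type has fewer than $p$ variables. The parts are the seeds and the bundles.

At most $n/p$ parts have $p$ or more variables, which gives (1). A bundle together with one seed of its type is connected, which gives (2). Finally, $Q$ is isomorphic to the subgraph of $G'$ induced by the seeds and one fragment from each bundle, which gives (3). ∎

**Definition 1.** The *coarse instance at scale $p$* is the following binary CSP with constraint graph $Q$. The domain $Y_i$ of the part $P_i$ consists of the restrictions to $P_i$ of the homomorphisms from $\mathbb A[P_i^+]$ to $\mathbb B$. Values of adjacent parts are compatible if they map every edge between these parts to an edge of $\mathbb B$.

The solutions of the coarse instance correspond bijectively to $\mathbb A^{\mathbb B}$. Along a spanning tree of $P_i^+$, there are $N$ choices for the root and at most $\Delta$ for every other variable. Therefore

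$$|Y_i|\le D:=N\Delta^{3p},$$

and $Y_i$ can be computed in time $D\cdot\mathrm{poly}(n\log N)$.

## 4 Enumerating Solutions of Dense Instances

### 4.1 Projected Solutions

The algorithm in Figure 1 runs a complete enumerator $\mathcal E$, whose preprocessing may take exponential time. It outputs half of the reserve while waiting for $\mathcal E$. The other half covers the periods in which $\mathcal E$ rediscovers the reserve. The enumerator $\mathcal E$, the integer $e$, and the polynomial $q$ are specified in the proof below.

> **Input:** a $\delta$-dense instance $(\mathbb A,\mathbb B,O)$.
> **Output:** $\mathbb A^{\mathbb B}[O]$.
>
> 1. Set up the reserve $R$, and execute $qN^e$ steps of the preprocessing of $\mathcal E$.
> 2. Output the first $\lceil|R|/2\rceil$ elements of $R$. After each one, execute $2q$ more steps of that preprocessing, if it has not finished.
> 3. **For each** tuple $g$ produced by $\mathcal E$:
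>    - **if** $g\notin R$, output $g$;
>    - **otherwise**, at every second such tuple, output the next unused element of $R$.

**Fig. 1.** Algorithm `ComputeDenseSolutions`.

**Theorem 1.** *For every $r$ there is a constant $c$ with the following property. For every fixed $\delta\in(0,1]$, the $\delta$-dense instances over $K_r$-minor-free patterns can be enumerated with preprocessing time $\mathrm{poly}(n)\,N^{c/\delta}$ and delay $\mathrm{poly}(n\log N)$. The two polynomials may depend on $r$ and $\delta$, and the space used may be exponential.*

*Proof.* Put

$$\lambda=\lceil6a\sqrt\kappa\,\rceil,\qquad k=\lceil108\lambda(d+1)/\delta\rceil,\qquad p=\lceil n/k^2\rceil .$$

The coarse instance at scale $p$ has at most $\kappa k^2$ variables. Its separator tree gives a tree decomposition with at most $2\kappa k^2$ nodes and at most $\lambda k$ parts in each bag.

Turn this decomposition into a binary CSP on a tree. The values of a node are the assignments to its bag that satisfy the coarse constraints inside the bag. Adjacent nodes must agree on their common parts. For each part $P_i$ meeting $O$, attach a new leaf to a node whose bag contains $P_i$. The values of this leaf are the restrictions of the elements of $Y_i$ to $P_i\cap O$, and the leaf must agree with its neighbor. The solutions projected to the new leaves correspond bijectively to $\mathbb A^{\mathbb B}[O]$.

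The tree has at most $3\kappa k^2$ nodes, so only finitely many trees occur for fixed $r$ and $\delta$. The total number of values is $M=O(D^{\lambda k})$, and $\log M=O(n\log N)$.

Let $\mathcal E$ build this CSP and apply Proposition 2. Its delay is $\mathrm{poly}(n\log N)$. Its preprocessing takes at most $qD^{18\lambda k}$ steps, for some $q=\mathrm{poly}(n\log N)$. From $p\le n/k^2+1$, $\Delta\le N$, and $xy\le x^2+y^2$, we get

$$D^{18\lambda k}\le N^{72\lambda k}\,\Delta^{54\lambda n/k}\le N^{144\lambda k}+\Delta^{108\lambda n/k}\le N^{144\lambda k}+|R| .$$

The last step uses Lemma 1 and $108\lambda n/k\le\delta n/(d+1)$.

Set $e=144\lambda k$, which is $O(1/\delta)$ with a constant depending only on $r$. Step 1 then fits within the claimed preprocessing time. Steps 1 and 2 together allow at least $q(N^e+|R|)$ steps, so $\mathcal E$ is ready when Step 3 starts.

In Step 3, $\mathcal E$ produces exactly $|R|$ tuples of $R$. Thus exactly the remaining $\lfloor|R|/2\rfloor$ reserve elements are output. Every solution outside $R$ is output once. Of any two consecutive tuples produced by $\mathcal E$, at least one causes an output, which proves the delay bound. ∎

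### 4.2 Full Solutions in Polynomial Space

For $O=A$ the large tables can be avoided. After a separator is assigned, we enumerate the two sides in nested loops and recompute the inner loop each time. The wrong nesting can be exponentially wasteful. We therefore count the solutions on both sides first, and put inside the side that has more solutions relative to its overhead.

**Lemma 3.** *Fix a rational $\varepsilon>0$. There is a polynomial-space algorithm that lists, without repetition, the solutions of any binary CSP with $h$ variables, domains of size at most $D\ge2$, and a $K_r$-minor-free constraint graph. For every $K\ge1$, it has output $K$ solutions or halted within $\mathrm{poly}(h,D)\cdot(K+D^{\varepsilon h})$ steps.*

*Proof.* Fix a separator tree. A *subproblem* consists of a node $X$ of this tree and an assignment to the separators of its proper ancestors. That assignment covers all neighbors of $X$ outside $X$. The solutions of the subproblem are the assignments to $X$ satisfying every constraint that involves a variable of $X$.

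These solutions can be counted recursively: sum, over the admissible assignments to the separator of $X$, the product of the counts of the two sides. This takes polynomial space and time $\mathrm{poly}(h,D)\,D^{6a\sqrt{|X|}}$.

*The overhead function.* Define

$$\mu=256a^2/\varepsilon,\qquad w(s)=\lceil\varepsilon s-25a\sqrt s+\mu\rceil,\qquad W(X)=D^{w(|X|)} .$$

Since $\varepsilon s+\mu\ge32a\sqrt s$, we have $w(s)\ge7a\sqrt s$.

Choose a constant $s_0$ with $\sqrt{s_0}\ge30a$ and $1.25a\sqrt{s_0}\ge\mu+2$. Suppose that a node of size $s\ge s_0$ has sides of sizes $s_1$ and $s_2$. Then $s_i\ge s/3-a\sqrt s\ge0.3s$, so $\sqrt{s_1}+\sqrt{s_2}\ge1.09\sqrt s$. It follows that

$$w(s_1)+w(s_2)+a\sqrt s\;\le\;\varepsilon s-26.25a\sqrt s+2\mu+2\;\le\;w(s).\tag{1}$$

*The procedure.* A subproblem with $|X|<s_0$ is solved by exhaustive search. Otherwise, for each admissible assignment to the separator of $X$, compute the counts $c_1,c_2$ of the sides $X_1,X_2$. Skip the assignment if $c_1c_2=0$. Write $W_i=W(X_i)$, and name the sides so that

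$$c_1/W_1\ge c_2/W_2 .$$

List the solutions of $X_2$ recursively. For each of them, list those of $X_1$ from scratch, and output the combinations. At most one call per tree node is active or suspended at any time, so the space is polynomial.

*The running time.* Let $P$ be a sufficiently large polynomial in $h$ and $D$. We claim that a call of recursion height $j$ outputs its first $K$ solutions within $4^jP\,(K+W(X))$ steps, and also halts within this bound if it has exactly $K$ solutions. This is clear for $j=0$. For the induction step, put $\tau=4^{j-1}P$.

Consider one separator assignment, from which $K'\ge1$ solutions are drawn. The inner loop is started $u=\lceil K'/c_1\rceil\le\min(K',c_2)$ times. The recursive calls therefore cost at most

$$\tau(u+W_2)+\tau(K'+uW_1).$$

If $c_1\ge W_1$, then $uW_1\le K'+W_1$. Otherwise the choice of nesting gives $c_2<W_2$, and so $uW_1\le W_1W_2$. In both cases the cost is at most $3\tau(K'+W_1W_2)$.

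There are at most $D^{a\sqrt{|X|}}$ separator assignments. By (1), all recursive calls together cost at most $3\tau(K+W(X))$. Counting costs at most $PD^{7a\sqrt{|X|}}\le PW(X)$, and forwarding the outputs costs at most $PK$. As $3\tau+P\le4\tau$, the claim follows.

The recursion has height $O(\log h)$, and at the root $W(X)\le D^{\varepsilon h+\mu+1}$. ∎

**Theorem 2.** *For every $r$, the homomorphisms from a $K_r$-minor-free pattern to an arbitrary structure can be enumerated WPD in polynomial space.*

*Proof.* Let $p=\lceil\log_\Delta N\rceil$, so that $N\le\Delta^p\le N^2$. If $p>n$, a spanning tree of $\mathbb A$ leaves at most $N\Delta^{n-1}\le N^3$ candidates, and we test them all.

Otherwise, build the coarse instance at scale $p$. It has polynomial size, because $D\le\Delta^{4p}\le N^8$. With $\varepsilon=1/(4\kappa(d+1))$, Lemmas 1 and 2 give

$$D^{\varepsilon h}\le\Delta^{4\varepsilon\kappa n}=\Delta^{n/(d+1)}\le|R| .$$

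First output $R$. Then run the algorithm of Lemma 3, discarding the members of $R$.

For $K\le|R|$, the $K$-th output appears within $K$ times a polynomial number of steps. For $K>|R|$, it appears no later than the $K$-th solution found by Lemma 3, since at most $|R|$ solutions are discarded. Reaching that solution, or halting, takes a polynomial times $K+|R|\le2K$ steps. Proposition 3 completes the proof. ∎

A sequence of endomorphisms of width $k$, in the sense of [4], exists only if the structure has treewidth at most $k$, or has a non-surjective endomorphism whose omitted variables induce treewidth at most $k$. The next result shows that Theorem 2 is outside the reach of that method, already for planar bipartite graphs.

**Proposition 4.** *For $m\ge7$, let $C_m$ be the subgraph of the lattice $\mathbb Z^3$ on the surface of the cube $[-m,m]^3$. It is planar and bipartite. Every non-surjective endomorphism of $C_m$ omits a square grid of side $\lfloor(m-5)/2\rfloor$.*

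*Proof.* We first show that all vertices $u,v$ satisfy

$$\mathrm{dist}(u,v)+\mathrm{dist}(u,-v)\le6m,\qquad \mathrm{dist}(v,-v)\ge4m.\tag{2}$$

If $u$ and $v$ lie on perpendicular faces, both distances in the sum are $\ell_1$-distances, and the sum is $2\sum_i\max(|u_i|,|v_i|)\le6m$. Otherwise, by symmetry, we may assume $u_3=v_3=m$. Then $\mathrm{dist}(u,v)=|u_1-v_1|+|u_2-v_2|$. Crossing the better of the faces $x_1=\pm m$ gives $\mathrm{dist}(u,-v)\le4m-|u_1-v_1|+|u_2+v_2|$, so the sum is again at most $6m$.

For the second inequality, let $v_3=m$. A path from $v$ to $-v$ takes at least $2m$ steps in the third coordinate. It must also reach $\pm m$ in another coordinate, and so it takes at least $2m$ steps in that one.

Now let $f$ be an endomorphism omitting a vertex $z$. Every 4-cycle of $C_m$ bounds a unit square of the surface. So $f$ maps the boundary of each unit square either onto the boundary of a unit square or onto a path. Extend $f$ continuously over each square, into that square or path.

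The extension omits $z$, so it maps a sphere into a space homeomorphic to the plane. By the Borsuk–Ulam theorem, it identifies two antipodal points. The images of two opposite unit squares therefore share a vertex, and $\mathrm{dist}(f(v),f(-v))\le4$ for some vertex $v$.

By (2), the whole image lies within distance $3m+4$ of $f(v)$. Hence it avoids the ball of radius $m-5$ around $-f(v)$, which contains the required grid. ∎

## 5 Tight Characterizations for Dense Instances

Throughout this section, $\Gamma$ is a graph with $\nu$ vertices and maximum degree four, to be tested for 3-colorability. We may assume that $\nu$ is large and that $\Gamma$ has an edge.

In two of the reductions, each vertex of $\mathbb B$ lies *over* a variable of $\mathbb A$, and the resulting map $\pi:\mathbb B\to\mathbb A$ is a homomorphism. A *section* is a solution $g$ such that $\pi\circ g$ is the identity.

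### 5.1 The Exponent Is Optimal

We combine the four-corner argument of [10] with a row-and-column encoding in the spirit of [11]. The additional outputs must not create too many answers. We therefore stretch the grid edges into long paths along which values change one symbol at a time. This makes $\Delta$ constant.

**Theorem 3.** *Assume ETH. There are $\gamma,\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, no algorithm lists the solutions of all $\delta$-dense instances over sufficiently large planar bipartite patterns in total time*

$$\mathrm{poly}(n)\cdot N^{\gamma/\delta}\cdot\bigl(|\mathbb A^{\mathbb B}[O]|+1\bigr).$$

*The same holds for planar reflexive patterns.*

*Proof.* Let $\gamma=\sigma^2/4096$, $\delta_0=\gamma/4$, and $t=\lfloor\sigma/(64\delta)\rfloor$. Then $t\ge2$ and $t\ge\sigma/(128\delta)$. After adding isolated vertices, split $\Gamma$ into groups $V_1,\dots,V_t$ of size $\ell=\nu/t$. A coloring of a group is a word in $\{1,2,3\}^\ell$.

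Let $\mathbb A$ be the $t\times t$ grid with every edge replaced by a path of length $2\ell$. It is planar and bipartite, and $n\le4t^2\ell=4t\nu$. Let $O$ consist of the four corners and the first $m=\lceil\sigma\nu/16\rceil$ vertices of the top row. As $\delta n\le\sigma\nu/16$, the instance is $\delta$-dense.

Define $\mathbb B$ as follows.

- Over the grid point $(i,j)$ lie the pairs $(x,y)$ of colorings of $V_i$ and $V_j$ such that $x(u)\ne y(v)$ for every edge $uv$ with $u\in V_i$ and $v\in V_j$. If $i=j$, we also require $x=y$.
- Over position $s$ of a horizontal path, for $0<s<2\ell$, lie all pairs $(x,z)$ of words of lengths $\ell$ and $|\ell-s|$. Vertices over consecutive positions, including the two ends, are adjacent if their first words are equal and one second word is a prefix of the other.
- Vertical paths are treated in the same way, with the roles of the two words exchanged.

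For the reflexive case, add all loops to $\mathbb A$ and to $\mathbb B$. In both cases $\Delta\le7$ and $N\le n\,9^{\nu/t}$.

Along a horizontal path, the first word is preserved, while the second is erased and then rewritten freely. So a section chooses one word for each row and one for each column. The diagonal forces the two choices to agree, and the grid points check all edges of $\Gamma$. Thus a section exists if, and only if, $\Gamma$ is 3-colorable.

Suppose that a solution $g$ maps each corner to a vertex over that corner. The map $\pi\circ g$ fixes the corners and does not increase distances. Each side of the grid is the unique shortest path between its ends, so it is fixed pointwise. The same argument then fixes every row and every column. Hence $g$ is a section, and colorability can be read off from $\mathbb A^{\mathbb B}[O]$.

The $m$ outputs in the top row form a path starting at a corner, so

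$$|\mathbb A^{\mathbb B}[O]|\le N^4\,7^{m-1}\le N^4\,2^{3\sigma\nu/16}.$$

Moreover, $(\gamma/\delta+4)/t\le256\gamma/\sigma=\sigma/16$. The assumed algorithm would therefore decide colorability in time

$$\mathrm{poly}(\nu)\cdot9^{\sigma\nu/16}\cdot2^{3\sigma\nu/16}=O(2^{\sigma\nu/2}),$$

including the construction of $\mathbb B$. This contradicts ETH. ∎

### 5.2 An Excluded Minor Is Necessary

For reflexive patterns with $O=A$, we need graphs in which every folding leaves few independent choices.

**Lemma 4.** *Let $0<\eta\le1/10$. For every sufficiently large $k$ there is a graph $F$ with $k$ vertices such that:*

1. *every degree lies in $[0.9\eta k,\,1.1\eta k]$, and any two distinct vertices have between $0.9\eta^2k$ and $1.1\eta^2k$ common neighbors;*
2. *if $f:V(F)\to V(F)$ is not the identity and sends adjacent vertices to adjacent or equal ones, then the spanning subgraph formed by the edges $uv$ with $f(u)=f(v)$ has at most $5\eta k$ components.*

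*Proof.* Include each edge independently with probability $\eta$, and put $s=\lceil\log^2k\rceil$. By Chernoff and union bounds, the following hold with probability tending to one, together with property (1):

- (a) no independent set has more than $s$ vertices;
- (b) any two disjoint sets $U,U'$, each of at least $\eta k/2$ vertices, are joined by at least $\eta|U||U'|/2$ edges.

We claim that the same is true of the following property:

- (c) there is no map $f:U\to V(F)$ with $|U|\ge\eta k$ that has no fixed point, has all fibers of size at most $s$, and sends every edge inside $U$ to an edge.

Fix $U$ and $f$ with the stated size, fixed-point, and fiber conditions. There are at most $(k+1)^k$ choices. For all but $O(ks)$ pairs $\{u,v\}\subseteq U$, the image $\{f(u),f(v)\}$ is a different pair of distinct vertices. Couple each such pair with its image.

A pair belongs to at most $s^2+1$ couples, so we can select $\Omega(k^2/s^2)$ couples with no pair in common. For each of them, independently and with probability $\eta(1-\eta)$, the first pair is an edge and its image is not. Thus $f$ preserves edges with probability $\exp(-\Omega(k^2/s^2))$, and a union bound proves (c).

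Take a graph with all these properties, and let $f$ be as in (2). Let $Z$ be its set of fixed points, and let $Z'\ne\emptyset$ be the complement. A fixed neighbor of a vertex $u\in Z'$ is equal or adjacent to $f(u)\ne u$. So $u$ has at most $1.1\eta^2k+1\le2\eta^2k$ neighbors in $Z$. Its remaining neighbors show that $|Z'|\ge\eta k/2$. If $|Z|>4\eta k$, then (b) gives more than $2\eta^2k|Z'|$ edges between $Z$ and $Z'$, which is impossible. Hence $|Z|\le4\eta k$.

Choose one representative from each component in (2), and let $U$ be the set of those that are not fixed. Adjacent representatives have different images. Therefore $f$ sends the edges inside $U$ to edges, and its fibers in $U$ are independent. By (a) and (c), $|U|<\eta k$. ∎

The next reduction routes a sparse instance through $F$, following the embedding method of [14] and [1].

**Theorem 4.** *Assume ETH.*

1. *The homomorphisms from reflexive patterns to arbitrary graphs cannot be listed in time polynomial in the combined size of input and output.*
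2. *For some $\delta>0$, the $\delta$-dense instances over bipartite patterns are not solvable WPD.*

*Proof.* (1) Suppose that total time $(n+N+|\mathbb A^{\mathbb B}|)^c$ suffices, for an integer $c\ge2$. Put $\eta=\sigma/(400c)$. Fix a graph $F$ from Lemma 4, with $k\ge1/\eta$ sufficiently large. It is connected by property (1). Let $\mathbb A$ be $F$ with all loops added.

Give every vertex of $\Gamma$ a *home* in $F$, using each home at most $\lceil\nu/k\rceil$ times. Orient the edges of $\Gamma$ arbitrarily.

For distinct $u,v\in V(F)$, there are at least $(0.9\eta k-1)(0.9\eta^2k-1)\ge0.8\eta^3k^2$ paths of length three from $u$ to $v$. A vertex $w$ is second on at most $1.1\eta^2k$ of them, that is, on a fraction at most $1.4/(\eta k)$, and only if it is adjacent to $u$. The symmetric statement holds for the third vertex. Distribute the edges of $\Gamma$ going from home $u$ to home $v$ as evenly as possible over these paths.

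Let $X_w$ contain the vertices whose home is $w$, and the tails of all edges whose path contains $w$. At most $4\lceil\nu/k\rceil$ routed edges end at $w$. The number of routed edges with $w$ as second vertex is at most

$$1.1\eta k\cdot4\lceil\nu/k\rceil\cdot\frac{1.4}{\eta k}+k^4\le7\lceil\nu/k\rceil+k^4,$$

where $k^4$ accounts for rounding. The same bound holds for the third position. So $|X_w|\le20\nu/k$ for large $\nu$. By construction, each edge of $\Gamma$ lies inside some $X_w$, and the sets $X_w$ containing a given vertex correspond to a connected subgraph of $F$.

Over $w$, place the proper 3-colorings of $\Gamma[X_w]$. There are at most $M=3^{20\nu/k}$ of them. Join two colorings over adjacent vertices of $F$ if they agree where both are defined, and add all loops. In the resulting graph $\mathbb B$, a section exists if, and only if, $\Gamma$ is 3-colorable.

Let $g$ be a solution that is not a section, and put $f=\pi\circ g$. Distinct vertices over the same variable are not adjacent, so $g$ is constant on each component described in Lemma 4(2). The number of such solutions is therefore at most

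$$k^kM^{5\eta k}=k^k\,3^{100\eta\nu}.$$

Also $N\le kM\le k\,3^{20\eta\nu}$. If $\Gamma$ is not colorable, the algorithm thus halts within a known bound of $O(3^{100c\eta\nu})=O(2^{\sigma\nu/2})$ steps. Building $\mathbb B$ takes no longer. Run the algorithm for that many steps, and accept if it outputs a section or fails to halt. This decides colorability and contradicts ETH.

(2) Replace each edge $xy$ of $\Gamma$ by a path $x,e_1,e_2,e_3,y$. Give type $0$ to the original vertices and type $i$ to the vertices $e_i$. Add variables $z_0,\dots,z_3$, with $z_i$ adjacent to all variables of type $i$. This is a bipartite pattern with $n\le7\nu+4$.

Let $\mathbb B$ have the sixteen vertices $z_i$ and $(i,\alpha)$, for $0\le i\le3$ and $\alpha\in\{1,2,3\}$. Its edges are

$$z_i\sim(i,\alpha),\qquad(3,\alpha)\sim(0,\alpha)\sim(1,\alpha)\sim(2,\alpha),\qquad(2,\alpha)\sim(3,\beta)\ \text{ for }\alpha\ne\beta .$$

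A homomorphism sending every $z_i$ to $z_i$ preserves types, so one exists if, and only if, $\Gamma$ is 3-colorable.

Put $\delta=\sigma/56$, and let $O$ consist of $z_0,\dots,z_3$ and any $\lceil\delta n\rceil$ other variables. There are at most $16^{|O|}=O(2^{\sigma\nu/2})$ answers. Listing them WPD would contradict ETH. ∎

Part (2) concerns small $\delta$ only. We do not know whether arbitrary bipartite patterns are solvable WPD when $O=A$. The following classification does not depend on that case.

**Theorem 5.** *Assume ETH, and let $\mathcal G$ be a minor-closed class of graphs. The following are equivalent:*

1. *$\mathcal G$ is not the class of all graphs;*
2. *for every fixed $\delta\in(0,1]$, the $\delta$-dense instances over bipartite patterns from $\mathcal G$ are solvable WPD;*
3. *for every fixed $\delta\in(0,1]$, the $\delta$-dense instances over reflexive patterns from $\mathcal G$ are solvable WPD;*
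4. *the instances with $O=A$ over reflexive patterns from $\mathcal G$ are solvable WPD.*

*In contrast, let $m(n)=o(n)$. For either kind of pattern from $\mathcal G$, the instances with $|O|\ge m(n)$ are solvable WPD if, and only if, $\mathcal G$ has bounded treewidth.*

*Proof.* If (1) holds, then $\mathcal G$ excludes some $K_r$ as a minor, and Theorem 1 gives (2) and (3). Statement (4) is the case $\delta=1$ of (3). If (1) fails, Theorem 4 refutes both (2) and (4).

For the last assertion, bounded treewidth suffices for all sets of output variables [4, 10]. If the treewidth is unbounded, then $\mathcal G$ contains every planar graph [15]. An algorithm working WPD would have total time $\mathrm{poly}(n)\,N^{c}\,(|\mathbb A^{\mathbb B}[O]|+1)$ for some constant $c$. Choose $\delta\le\delta_0$ with $\gamma/\delta\ge c$. All $\delta$-dense instances over sufficiently large patterns satisfy $|O|\ge m(n)$, so this contradicts Theorem 3. ∎

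## References

1. N. Alon and D. Marx. Sparse balanced partitions and the complexity of subgraph problems. *SIAM Journal on Discrete Mathematics*, 25(2), 2011.
2. N. Alon, P. Seymour, and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. In *Proc. of STOC'90*, 1990.
3. K. Bringmann, N. Fischer, and Y. Wang. Efficiently listing projected trees, and equivalence of listing and enumeration. arXiv:2606.02183, 2026.
4. A. Bulatov, V. Dalmau, M. Grohe, and D. Marx. Enumerating homomorphisms. In *Proc. of STACS'09*, 2009. arXiv:0902.1256.
5. F. Capelli and Y. Strozecki. Geometric amortization of enumeration algorithms. In *Proc. of STACS'23*, 2023. arXiv:2108.10208.
6. N. Carmeli and M. Kröll. On the enumeration complexity of unions of conjunctive queries. *ACM Transactions on Database Systems*, 46(2), 2021.
7. N. Carmeli and L. Segoufin. Conjunctive queries with self-joins, towards a fine-grained complexity analysis. arXiv:2206.04988, 2022.
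8. J. Gajarský et al. Kernelization using structural parameters on sparse graph classes. *Journal of Computer and System Sciences*, 84, 2017.
9. M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 1976.
10. G. Greco and F. Scarcello. On the power of tree projections: Structural tractability of enumerating CSP solutions. arXiv:1005.1567, 2010.
11. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.
12. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
13. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174, 1967.
14. D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.
15. N. Robertson and P.D. Seymour. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 1986.
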